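# Bike-Sharing Systems: A Short Proof of the Discrete Convexity of User Dissatisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The service level of a bike-sharing station can be measured by a weighted sum of its expected bicycle and locker shortages. The main theorem of Kaspi, Raviv and Tzur states that this measure is M♮-convex in the initial numbers of usable and unusable bicycles, provided that no bicycle is returned unusable during the period. We give a short, self-contained proof for an arbitrary demand process and arbitrary nonnegative weights. The proof adds one locker to the station and offers it only to users who would otherwise be turned away. The inequalities we need can be read from the list of these users, and they lead directly to the exchange property that defines M♮-convexity.

## 1. Introduction

A bike-sharing station fails a renter when it has no usable bicycle, and it fails a returner when it has no vacant locker. Planning models commonly express the expected cost of these failures as a function of the initial state of the station. Convexity of this function is what makes such models tractable.

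Raviv and Kolka (2013) introduced the function and proved its convexity in the number of bicycles. Kaspi et al. (2017) added the number of unusable bicycles as a second variable, obtaining the Extended User Dissatisfaction Function (EUDF). Their Theorem 3 states that the EUDF is M♮-convex when all returned bicycles are usable. Their argument follows three or four copies of the station under a common demand. It enumerates six, five and eight cases for three inequalities, uses a transition diagram for the last of these, and then appeals to a Hessian characterization of M♮-convexity.

The closest other work is that of Freund et al. (2022, Lemma 2), who show that the unweighted number of shortages is multimodular in the numbers of bicycles and vacant lockers. Their proof is a coupling argument. As we recall it, it proceeds by induction on the demand sequence and examines, for each inequality, the cases in which one of four coupled stations is empty or full. For the equivalence of multimodularity and M♮-convexity in two variables, see, for example, Shioura (2018, Proposition 2.3).

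The contribution of this paper is a simpler proof of the theorem of Kaspi et al. We examine the dynamics only once, and only for a single locker. After that, no coupled stations have to be followed through time, and no result of discrete convex analysis is needed. The key observation is that an added locker serves a longest alternating subsequence of the users who were previously turned away. In particular, the eight-case analysis gives way to the fact that deleting terms from a sequence cannot create a longer alternating subsequence.

Three ingredients are borrowed. Offering a last server only the overflow of the others is the sequential hunting device of teletraffic theory, used by Messerli (1972) for the convexity of the Erlang loss formula. Equation (4) below, by which the first shortage determines the value of an extra bicycle, appears in the proofs of Lemmas 3 and 4 of Kaspi et al.; we derive it again. The use of a slack coordinate is the standard link between M♮-convexity and M-convexity (Murota and Shioura 1999).

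Section 2 describes the model. Section 3 contains the proof, and Section 4 concludes.

## 2. The Extended User Dissatisfaction Function

We use the model of Kaspi et al. (2017). The notation is collected in Appendix A1.

A station has $C$ lockers. At time 0 it holds $I_0$ usable and $B_0$ unusable bicycles, where $(I_0,B_0)$ belongs to

$$\theta=\{(I_0,B_0)\in\mathbb Z^2 : I_0\ge 0,\ B_0\ge 0,\ I_0+B_0\le C\}.$$

During a finite period, renters and returners arrive one at a time. Their sequence is the demand realization $R$. Its distribution does not depend on the initial inventory and is otherwise arbitrary. We take the expected number of users to be finite, so that the expectations below are finite.

A renter takes a usable bicycle if there is one, and otherwise leaves at a penalty $p\ge0$. A returner parks in a vacant locker if there is one, and otherwise leaves at a penalty $h\ge0$. Nothing else changes the contents of the station. In particular, unusable bicycles stay where they are.

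Let $F^R(I_0,B_0)$ be the total penalty under $R$. The EUDF is

$$F(I_0,B_0)=\mathbb E_R\big[F^R(I_0,B_0)\big],\qquad (I_0,B_0)\in\theta. \tag{1}$$

As usual, we set $F=+\infty$ outside $\theta$.

## 3. Analysis of the EUDF

In Section 3.1 we determine the effect of one additional locker and deduce a local inequality. In Section 3.2 we use this inequality to prove the theorem.

### 3.1. Properties of the EUDF

We work under the hypothesis of the original theorem.

**Assumption 1:** Every returner who arrives during the period brings a usable bicycle.

We say that a locker is of *type 0* if it is initially vacant, of *type 1* if it initially holds a usable bicycle, and of *type 2* if it holds an unusable one. A *configuration* is a vector $z=(z_0,z_1,z_2)$ of nonnegative integers that counts the lockers of each type. Its total need not equal $C$. We write $u_0,u_1,u_2$ for the unit vectors of $\mathbb Z^3$, so $z+u_i$ is the configuration $z$ with one more locker of type $i$.

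Fix a realization $R$. Let $L(z)$ be the list, in order of arrival, of the users who are turned away by a station with configuration $z$. Let $G(z)$ be their total penalty. Thus

$$F^R(I_0,B_0)=G(C-I_0-B_0,\ I_0,\ B_0).$$

A locker of type 2 serves nobody, so $L$ and $G$ do not depend on $z_2$. A *run* of a list is a maximal block of consecutive renters or of consecutive returners.

**Lemma 1:** Under Assumption 1, the following hold for every configuration $z$.

(a) $L(z+u_1)$ is obtained from $L(z)$ by deleting the first user of every run, except that an opening run of returners is left intact.

(b) $L(z+u_0)$ is obtained from $L(z)$ by deleting the first user of every run, except that an opening run of renters is left intact.

**Proof:** Whether a user is served depends only on the current numbers of usable bicycles and vacant lockers. These numbers are not affected by which of the suitable lockers earlier users chose. We may therefore send a user to the added locker only when no original locker can serve her. The original lockers then evolve exactly as they would on their own, so the users who reach the added locker are precisely those of $L(z)$.

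If the added locker is of type 1, it waits for the first renter in this list. If it is of type 0, it waits for the first returner. Whenever it has served a user, it can next serve only a user of the opposite kind, and the earliest such user is the first one of the following run. ∎

For example, write $a$ for a renter and $b$ for a returner. If $L(z)=aa\,b\,a\,bb$, then $L(z+u_1)=a\,b$ and $L(z+u_0)=aa\,b$.

**Lemma 2:** Under Assumption 1, for every configuration $z$ and every ordering $i,j,k$ of the three types,

$$G(z+2u_k)+G(z+u_i+u_j)\ \ge\ G(z+u_k+u_i)+G(z+u_k+u_j). \tag{2}$$

**Proof:** Define

$$D(z)=G(z+u_1)-G(z+u_0),\qquad S(z)=G(z)-G(z+u_1).$$

Since $G$ does not depend on $z_2$, inequality (2) for $k=0,1,2$ reads, respectively,

$$D(z+u_0)\le D(z),\qquad D(z+u_1)\ge D(z),\qquad S(z+u_0)\le S(z). \tag{3}$$

By Lemma 1, the lists $L(z+u_1)$ and $L(z+u_0)$ differ only in whether they retain the very first user of $L(z)$. Hence

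$$D(z)=\begin{cases}-p & \text{if } L(z) \text{ begins with a renter},\\ 0 & \text{if } L(z) \text{ is empty},\\ h & \text{if } L(z) \text{ begins with a returner}.\end{cases} \tag{4}$$

Adding a locker only deletes users from $L(z)$, so it can change $D$ only by deleting the first user. A locker of type 0 does so only if she is a returner, in which case $D(z)=h$ is already the largest possible value. A locker of type 1 does so only if she is a renter, in which case $D(z)=-p$ is already the smallest. This proves the first two inequalities of (3).

Call a subsequence *alternating* if it reads renter, returner, renter, and so on; the empty subsequence is allowed. An alternating subsequence of $L(z)$ takes at most one user from each run, and none from an opening run of returners. The users deleted in Lemma 1(a) therefore form a longest one. The penalty $p+h+p+\cdots$ of an alternating subsequence is nondecreasing in its length, so

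$$S(z)=\text{the largest penalty of an alternating subsequence of } L(z). \tag{5}$$

Since $L(z+u_0)$ is a subsequence of $L(z)$, the third inequality of (3) follows. ∎

### 3.2. Convexity analysis of the EUDF

We first recall the definition in the case of two variables. Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_0=(0,0)$.

**Definition 1: M♮-convexity** (Murota and Shioura 1999)

A function $f:\mathbb Z^2\to\mathbb R\cup\{+\infty\}$ is *M♮-convex* if the following holds. For any $x,y$ at which $f$ is finite and any $i\in\{1,2\}$ with $x_i>y_i$, there is an index $j$, either $j=0$ or $j\in\{1,2\}$ with $x_j<y_j$, such that

$$f(x)+f(y)\ \ge\ f(x-e_i+e_j)+f(y+e_i-e_j). \tag{6}$$

**Theorem 1** (Theorem 3 in Kaspi et al. 2017)**:** If Assumption 1 holds, then $F$ is M♮-convex.

**Proof:** Let $x,y\in\theta$ and $x_i>y_i$. Put $x_0=C-x_1-x_2$ and $y_0=C-y_1-y_2$. The configurations $\hat x=(x_0,x_1,x_2)$ and $\hat y=(y_0,y_1,y_2)$ have the same total, so $x_j<y_j$ for some $j\in\{0,1,2\}$. This index is admissible in Definition 1, and its choice does not involve the demand. Let $k$ be the remaining type.

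Fix a realization $R$ and put $\delta(z)=G(z+u_i)-G(z+u_j)$. Applying Lemma 2 with $j$, and then with $i$, as the doubled type gives

$$\delta(z+u_j)\ \le\ \delta(z+u_k)\ \le\ \delta(z+u_i)$$

for every configuration $z$. In words, $\delta$ does not decrease when a locker is changed from type $j$ to type $k$, or from type $k$ to type $i$.

The configurations $v=\hat y-u_j$ and $w=\hat x-u_i$ have the same total, and they satisfy $v_j\ge w_j$ and $v_i\le w_i$. We can thus pass from $v$ to $w$ by changing $v_j-w_j$ lockers from type $j$ to type $k$, and then $w_i-v_i$ lockers from type $k$ to type $i$. No count becomes negative, since the count of type $k$ first rises from $v_k$ and then falls to $w_k$. Therefore $\delta(v)\le\delta(w)$, which rearranges to

$$G(\hat x)+G(\hat y)\ \ge\ G(\hat x-u_i+u_j)+G(\hat y+u_i-u_j).$$

All four configurations have $C$ lockers, so this is (6) for $F^R$, with all four points in $\theta$. The same $j$ serves every realization, and taking expectations gives (6) for $F$. ∎

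**Remark:** For $x\in\theta$ with $x_1+x_2\le C-2$, let

$$H_{ij}=F(x+e_i+e_j)-F(x+e_i)-F(x+e_j)+F(x)$$

be the entries of the discrete Hessian. Taking $z=\hat x-2u_0$ in (2) and averaging over $R$ gives, for $k=0,1,2$,

$$H_{12}\ge0,\qquad H_{11}\ge H_{12},\qquad H_{22}\ge H_{12}.$$

These imply Lemmas 2–4 of Kaspi et al., which state that $H_{22}$, $H_{11}$ and $H_{12}$ are nonnegative. The manuscript version of their paper treats this nonnegativity as sufficient for M♮-convexity in two variables, but the last two inequalities are needed as well. For instance, when $C\ge2$, the function $f(x)=x_1x_2$ on $\theta$ has nonnegative Hessian entries, yet it violates (6) at $x=(2,0)$, $y=(0,2)$, $i=1$ for both admissible choices of $j$. The proof above supplies these two inequalities too.

## 4. Conclusions

We have given a direct proof that the EUDF is M♮-convex whenever all returned bicycles are usable. It rests on two readings of the list of users who are turned away. The first user in the list determines the difference between adding a locker with a usable bicycle and adding a vacant one. A longest alternating subsequence of the list determines how much the added locker saves.

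Assumption 1 enters only through Lemma 1: without it, the added locker could be blocked for the rest of the period by an unusable bicycle. We make no claim about that case.

## Appendix A1

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $C$ | Number of lockers in the station |
| $I_0,\ B_0$ | Usable and unusable bicycles at time 0 |
| $\theta$ | Set of feasible pairs $(I_0,B_0)$ |
| $R$ | Sequence of arriving users |
| $p,\ h$ | Penalties for turning away a renter and a returner |
| $F^R,\ F$ | Total penalty under $R$, and its expectation |
| $z=(z_0,z_1,z_2)$ | Initial numbers of vacant lockers, usable bicycles and unusable bicycles |
| $u_0,u_1,u_2$ | Unit vectors of $\mathbb Z^3$ |
| $L(z),\ G(z)$ | Users turned away under configuration $z$, and their total penalty |
| $D(z)$ | $G(z+u_1)-G(z+u_0)$ |
| $S(z)$ | $G(z)-G(z+u_1)$ |
| $e_0,e_1,e_2$ | Zero vector and unit vectors of $\mathbb Z^2$ |
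| $\hat x$ | Configuration with $C$ lockers that corresponds to $x\in\theta$ |
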